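\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On gap-free recovery of the eigenvalues\\ of a noisy semidefinite pencil}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Hermitian eigenvalue problem $Mx=\mu Nx$ with $N$ positive semidefinite, which underlies the total least squares problem with linear equality constraint (TLSE). Arbitrarily small noise can remove a finite eigenvalue from such a pencil. We prove that the eigenvalues can still be recovered to the accuracy predicted by first order theory. From the noisy pencil and a bound $\tau$ for the noise we construct a list of $\rank N$ real numbers. If $X$ is any matrix of $N$-orthonormal eigenvectors of the true pencil, then the corresponding eigenvalues match distinct entries of the list within an absolute constant times $\tau\|X\|_2^2$. The noise may be adversarial, the pencil may be singular, and no spectral gap is assumed. When $N$ is noisy too, the result holds for the eigenvalues in a prescribed bounded interval, after a shift of $N$. For longer lists we obtain a matching governed by the individual condition numbers, with an optimal trade-off between length and accuracy. Examples show that neither thresholding nor passing to a nearby Hermitian pencil attains these bounds. For the TLSE problem the construction is the method of weighting with an imaginary squared weight, and it needs no rank condition on the constraint.
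\end{abstract}

\section{Introduction}

Given $A\in\R^{q\times n}$, $b\in\R^q$, $C\in\R^{p\times n}$ and $d\in\R^p$, the total least squares problem with linear equality constraint (TLSE) \cite{ddl} is
\begin{equation}\label{tlse}
\min_{E,f,y}\|[E\quad f]\|_F\qquad\text{subject to}\qquad (A+E)y=b+f,\quad Cy=d .
\end{equation}
Put $\widetilde A=[A\ \ b]$ and $\widetilde C=[C\ \ d]$. Schaffrin \cite{sc} showed that the solution and its Lagrange multipliers form an eigenvector of
\begin{equation}\label{sch}
Mx=\mu Nx,\qquad
M=\begin{bmatrix}\widetilde A^T\widetilde A&\widetilde C^T\\ \widetilde C&0\end{bmatrix},\qquad
N=\begin{bmatrix}I_{n+1}&0\\0&0\end{bmatrix}.
\end{equation}
Liu and Jia \cite{lj} derived the condition numbers of \eqref{tlse}. They remarked that they knew of no satisfactory perturbation theory for pencils with a semidefinite $N$, and they avoided \eqref{sch} by giving the constraint a weight $\epsilon^{-1}$ and letting $\epsilon\to0$. Their results are of first order and need rank and genericity conditions. Here we take up the question about the pencil itself, for arbitrary Hermitian $M$ and $N\succeq0$. It also arises whenever the Rayleigh--Ritz method is used with a nearly dependent basis, as in quantum subspace diagonalization \cite{eln}.

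Let $\mu$ be a simple eigenvalue of a regular pencil, with eigenvector $x$ and $x^*Nx=1$. A perturbation $E$ of $M$ changes $\mu$ by $x^*Ex$ to first order, so the condition number is $\|x\|_2^2$. For a multiple eigenvalue with $N$-orthonormal eigenvectors $X$ the corresponding quantity is $\|X\|_2^2$; see \cite{na}. One would like a bound in these terms for finite perturbations, but none exists. For
\begin{equation}\label{bad}
N=M_0=\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad M=\begin{bmatrix}1&\tau\\ \tau&0\end{bmatrix},
\end{equation}
the pencil $(M_0,N)$ has the eigenvalue $1$ with $\|x\|_2=1$, while $(M,N)$ has no finite eigenvalue for any $\tau>0$. In the language of \eqref{sch}, the noise has created a constraint. Examples of this kind go back to Wilkinson \cite{wi}.

Earlier work restricts either the pencil or the noise. The bound of G.~W.~Stewart \cite{st} needs noise below the Crawford number, which is zero for \eqref{sch}. Mathias and Li \cite{ml} obtained bounds with individual condition numbers for definite pencils and sufficiently small noise. These contain the order of the pencil as a factor, and a gap is needed to apply them to a single eigenvalue \cite[Section 2.1]{eln}. For singular pencils, Lotz and Noferini \cite{ln} proved first order bounds under random perturbations, and there are randomized regularizations \cite{hmp,kp}; see the survey \cite{ekn}. Rounding errors in the semidefinite problem were studied by M.~Stewart \cite{ms}.

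The usual remedy in practice is thresholding, which discards the small eigenvalues of $N$; a refined form is due to Fix and Heiberger \cite{fh}. Epperly, Lin and Nakatsukasa \cite{eln} bounded its error in the least eigenvalue by a fractional power of the noise, assuming a gap and a relation between $M$ and $N$. Kirby \cite{ki} obtained a one-sided bound, linear in the noise, for the least eigenvalue of Krylov pencils. Further developments are in \cite{dv,kw}.

We show that the eigenvalues remain recoverable from the data even when they are no longer eigenvalues of the data. Suppose for the moment that $N$ is exact, as in \eqref{sch}, and has rank $r$. From $M$, $N$ and $\tau>0$ we construct real numbers $\nu_1,\dots,\nu_r$ with the following property. For \emph{every} Hermitian $M_0$ with $\|M-M_0\|_2\le\tau$, and \emph{every} system of eigenvectors
\[
M_0X=NX\diag(\mu_1,\dots,\mu_k),\qquad X^*NX=I_k,
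\]
there is an injection $\iota$ such that
\begin{equation}\label{intro}
|\mu_j-\nu_{\iota(j)}|\le1000\,\tau\|X\|_2^2,\qquad j=1,\dots,k .
\end{equation}
For $N=I$ this is Weyl's bound, up to the constant. For $k=1$ it says that each eigenvalue is recovered according to its own condition number, however close and however ill-conditioned the others are. We derive \eqref{intro} from a residual theorem of the type of Kahan's \cite{ka}, in which no inverse of $N$ occurs (Theorem \ref{main}). It also covers noise in $N$, for eigenvalues in a prescribed bounded interval (Corollary \ref{noise}). Some entries of the list may approximate no eigenvalue of the true pencil. This is unavoidable, since both pencils in \eqref{bad} are compatible with the same data.

The construction starts from the pencil $(M-\ii\tau I,N)$. For \eqref{sch} this amounts to the weighted problem used by Liu and Jia, with $\epsilon^2=\ii\tau$ in place of $\epsilon\to0$. The quantiles of an explicit function of its eigenvalues already give a list of $2r-1$ numbers with errors at most $(8/\pi)\tau\|x_j\|_2^2$ (Theorem \ref{quant}). The main difficulty is to come down to $r$ numbers. For this we must show that the demands made by different compatible pencils, at different scales of accuracy, never add up to more than $r$.

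Several tools are borrowed. Imaginary shifts are an old regularization device for linear systems \cite{fa}, and Lorentzian smoothing of eigenvalue counts is standard \cite{lsy}. The energy identities below belong to the scattering theory of dissipative operators \cite{lp}. The step that combines different scales adapts the proof by Carneiro and Littmann \cite{cl} of the weighted Hilbert inequality of Montgomery and Vaughan \cite{mv}.

Section 2 collects definitions and known facts. The residual theorems are proved in Section 3. Section 4 gives computable bounds for eigenvalues and eigenvectors and returns to the TLSE problem. Section 5 contains lower bounds, and Section 6 concludes.

In what follows $\|\cdot\|$ is the Euclidean or spectral norm, $\sigma_j(Y)$ is the $j$th largest singular value of $Y$, and $\preceq$ is the semidefinite order. For a square matrix, $\im Y=(Y-Y^*)/(2\ii)$. We write $J^c=\R\setminus J$. Entries of a list are counted with repetition.

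\section{Preliminaries}

A \emph{semidefinite pencil} is a pair $(M,N)$ of Hermitian $m\times m$ matrices with $N\succeq0$. If $(M-zN)x=0$ with $z\notin\R$, then $x^*Nx=0$, and so $Nx=Mx=0$. Hence the pencil is singular exactly when $M$ and $N$ have a common null vector. Its finite eigenvalues, the points where the rank of $M-zN$ drops, are the real numbers $\mu$ for which $Mx=\mu Nx$ has a solution with $Nx\ne0$.

Until the end of Section 4 we fix the observed pencil $(M,N)$, with $r=\rank N\ge1$, and a number $\tau>0$.

\begin{defn}
Let $X=[x_1,\dots,x_k]\in\C^{m\times k}$ and let $\Lambda=\diag(\mu_1,\dots,\mu_k)$ be real. The pair $(X,\Lambda)$ is \emph{admissible} if $X^*NX\succeq I_k$. Its \emph{radius} is
\[
\rho(X,\Lambda)=\frac12\Big(\tau\|X\|^2+\frac{\|MX-NX\Lambda\|^2}{\tau}\Big).
\]
\end{defn}

An admissible pair has $k\le r$ and $\rho(X,\Lambda)\ge\tau/(2\|N\|)$. Selecting some of its columns gives an admissible pair whose radius is no larger.

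We need one special function. It is the reflection of the function in \cite[(3.6)]{cl}, and the following properties are proved in Section 3 of that paper.

\begin{lem}[\cite{cl}]\label{psi}
The function
\[
\Psi(s)=\int_s^\infty\frac{\sin^2\pi v}{\pi^2v(v-1)^2}\,dv
\]
is entire of exponential type at most $2\pi$. It is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$, with $\Psi(-\infty)=1$, $\Psi(0)=1.0749\ldots$ and $\Psi(+\infty)=0$.
\end{lem}

Replacing $\sin^2\pi v$ by $1$ gives $\Psi(2)\le(1-\ln2)/\pi^2<0.032$. Therefore
\begin{equation}\label{psib}
\Psi(s)\le0.032+1.05\cdot\mathbf 1_{\{s<2\}},\qquad s\in\R .
\end{equation}

\begin{lem}\label{hall}
Let $\mathcal I_1,\dots,\mathcal I_k$ be compact intervals and $\nu_1,\dots,\nu_L$ a list of real numbers. Suppose that whenever $\bigcup_{j\in\mathcal S}\mathcal I_j$ is an interval, it contains at least $|\mathcal S|$ entries of the list. Then there is an injection $\iota$ with $\nu_{\iota(j)}\in\mathcal I_j$ for all $j$.
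\end{lem}

\begin{proof}
Splitting a union into its connected components extends the hypothesis to every index set $\mathcal S$. Now apply Hall's marriage theorem.
\end{proof}

\section{Residual bounds for semidefinite pencils}

Write $N=ZZ^*$ with $Z\in\C^{m\times r}$. For $\im z\ge0$ define
\[
P(z)=M-zN,\qquad R(z)=(P(z)-\ii\tau I)^{-1},\qquad G(z)=Z^*R(z)Z .
\]
The inverse exists because $\im(P(z)-\ii\tau I)\preceq-\tau I$. For real $t$ we have $\im R(t)=\tau R(t)^*R(t)=\tau(P(t)^2+\tau^2I)^{-1}$. Hence $\im G(0)\succ0$, so $G(0)$ is invertible. We put
\begin{equation}\label{defT}
T=G(0)^{-1},\qquad W=-\im T,\qquad Y=R(0)ZT .
\end{equation}
Since $W=T^*(\im G(0))T$, these matrices satisfy
\begin{equation}\label{Y}
Z^*Y=I_r,\qquad (M-\ii\tau I)Y=ZT,\qquad W=\tau Y^*Y\succ0 .
\end{equation}
For a Borel set $J\subset\R$ let
\[
\Pi(J)=\frac1\pi\int_J\im G(t)\,dt,\qquad K_J(s)=\frac1{2\pi\ii}\int_Je^{-\ii st}G(t)\,dt ,
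\]
where the second integral is a Fourier transform in $L^2$. For $u\in\C^r$ define the vector functions
\[
(F_J^+u)(s)=(2W)^{1/2}K_J(s)u,\qquad (F_J^-u)(s)=(2W)^{1/2}K_J(s)^*u .
\]
The matrices $\Pi(J)\succeq0$ will take the place of spectral projectors.

\begin{lem}\label{basic}
The eigenvalues of $T$ lie in the open lower half-plane, and $G(z)=(T-zI)^{-1}$. Moreover $\Pi(\R)=I_r$, and for $u\in\C^r$ and $s_0\ge0$,
\begin{gather}
\int_\R\|F_J^\pm u\|^2\,ds=u^*\Pi(J)u,\label{planch}\\
\int_{-\infty}^{s_0}\|F_\R^+u\|^2\,ds=\|u\|^2-\|e^{-\ii s_0T}u\|^2,\qquad
\int_{-\infty}^{s_0}\|F_\R^-u\|^2\,ds=\|u\|^2-\|e^{\ii s_0T^*}u\|^2.\label{loss}
\end{gather}
\end{lem}

\begin{proof}
From $R(z)=R(0)+zR(0)NR(z)$ we get $G(z)=G(0)(I+zG(z))$. Thus $(T-zI)G(z)=I$ whenever $\im z\ge0$, which proves the first sentence. For real $t$ it follows that
\begin{equation}\label{imG}
\im G(t)=G(t)^*WG(t)=G(t)WG(t)^*,
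\end{equation}
and \eqref{planch} is Plancherel's theorem. Since $\int_0^\infty e^{\ii st}e^{-\ii sT}ds=-\ii G(t)$, the function $K_\R(s)$ equals $e^{-\ii sT}$ for $s>0$ and vanishes for $s<0$. Now
\[
\frac d{ds}\|e^{-\ii sT}u\|^2=-\|(2W)^{1/2}e^{-\ii sT}u\|^2,
\]
and the same holds with $e^{\ii sT^*}$. Integration gives \eqref{loss}. Letting $s_0\to\infty$ and comparing with \eqref{planch} gives $\Pi(\R)=I_r$.
\end{proof}

The next lemma says that an admissible pair is concentrated near its values $\mu_j$, and that it is damped slowly by both semigroups in \eqref{loss}.

\begin{lem}\label{local}
Let $(X,\Lambda)$ be admissible with radius $\rho$, let $c\in\C^k$, and put $u=Z^*Xc$. Then $\|u\|\ge\|c\|$, and the following hold.

\noindent{\rm(i)} If $h>0$ and $J$ contains $[\mu_j-h,\mu_j+h]$ for every $j$, then $u^*\Pi(J^c)u\le\dfrac{4\rho}{\pi h}\|c\|^2$.

\noindent{\rm(ii)} For $s_0\ge0$, both $\|u\|^2-\|e^{-\ii s_0T}u\|^2$ and $\|u\|^2-\|e^{\ii s_0T^*}u\|^2$ are at most $4\rho s_0\|c\|^2$.
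\end{lem}

\begin{proof}
The first inequality is admissibility. Put $\Delta=MX-NX\Lambda$.

(i) For $t\in J^c$ let $c_t=(\Lambda-tI)^{-1}c$. Since $NX(\Lambda-tI)=P(t)X-\Delta$,
\[
R(t)Zu=R(t)\,[P(t)\quad-\tau I]\begin{bmatrix}Xc_t\\ \tau^{-1}\Delta c_t\end{bmatrix}.
\]
The matrix $R(t)[P(t)\ \ {-\tau I}]$ has orthonormal rows. Hence
\[
u^*(\im G(t))u=\tau\|R(t)Zu\|^2\le2\rho\|c_t\|^2=2\rho\sum_j\frac{|c_j|^2}{(\mu_j-t)^2}.
\]
The integral of $(\mu_j-t)^{-2}$ over $J^c$ is at most $2/h$, and (i) follows.

(ii) Define $x(s)=Ye^{-\ii sT}u$, $\hat x(s)=Xe^{-\ii s\Lambda}c$ and $\xi(s)=\Delta e^{-\ii s\Lambda}c$. By \eqref{Y},
\[
\ii Nx'=(M-\ii\tau I)x,\qquad \ii N\hat x'=M\hat x-\xi .
\]
Thus $w=x-\hat x$ satisfies $Z^*w(0)=0$ and $\ii Nw'=Mw-\ii\tau x+\xi$. Since $w^*Mw$ is real,
\[
\frac d{ds}\,w^*Nw=-2\tau\re(w^*x)+2\im(w^*\xi).
\]
Use $2\re(w^*x)=\|w\|^2+\|x\|^2-\|\hat x\|^2$ and $2|w^*\xi|\le\tau\|w\|^2+\|\xi\|^2/\tau$. This gives
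\[
\frac d{ds}\,w^*Nw\le-\tau\|x\|^2+\tau\|\hat x\|^2+\|\xi\|^2/\tau\le-\tau\|x\|^2+2\rho\|c\|^2 .
\]
The function $w^*Nw$ is nonnegative and vanishes at $0$, so $\tau\int_0^{s_0}\|x\|^2ds\le2\rho s_0\|c\|^2$. By \eqref{Y} and \eqref{loss}, $\|u\|^2-\|e^{-\ii s_0T}u\|^2=2\tau\int_0^{s_0}\|x\|^2ds$, which proves the first bound. Replacing $(M,\Lambda)$ by $(-M,-\Lambda)$ leaves $\rho$ unchanged and turns $T$ into $-T^*$. This proves the second.
\end{proof}

Let $a_j-\ii b_j$, with $b_j>0$, be the eigenvalues of $T$, and put
\begin{equation}\label{Phi}
\Phi(t)=\tr\Pi((-\infty,t])=\sum_{j=1}^r\Big(\frac12+\frac1\pi\arctan\frac{t-a_j}{b_j}\Big).
\end{equation}
This function increases strictly from $0$ to $r$. Its quantiles are our first list. They are obtained from one eigenvalue problem of order $r$ and some monotone scalar equations.

\begin{thm}\label{quant}
Let $L\ge r$, and define $q_1<\dots<q_L$ by $\Phi(q_l)=lr/(L+1)$. For every admissible pair $(X,\Lambda)$ there is an injection $\iota:\{1,\dots,k\}\to\{1,\dots,L\}$ such that
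\[
|\mu_j-q_{\iota(j)}|\le\frac4\pi\,\frac{L+1}{L+1-r}\,\rho(x_j,\mu_j),\qquad j=1,\dots,k .
\]
\end{thm}

\begin{proof}
Put $\theta=r/(L+1)$. Let $h_j$ be the asserted bound and $\mathcal I_j=[\mu_j-h_j,\mu_j+h_j]$. Suppose that $J=\bigcup_{j\in\mathcal S}\mathcal I_j$ is an interval. For $j\in\mathcal S$ and $u_j=Z^*x_j$, Lemma \ref{local}(i) applied to the pair $(x_j,\mu_j)$ gives $u_j^*\Pi(J^c)u_j\le1-\theta$.

Let $V$ be the orthogonal projector onto the span of these $u_j$. Their Gram matrix is $\succeq I$, so $V$ has rank $|\mathcal S|$ and $V\preceq\sum_{j\in\mathcal S}u_ju_j^*$. Therefore
\[
\tr\Pi(J)\ge\tr(V\Pi(J))=|\mathcal S|-\tr(V\Pi(J^c))\ge|\mathcal S|\theta .
\]
So $\Phi(J)$ is a closed subinterval of $(0,r)$ of length at least $|\mathcal S|\theta$. It contains at least $|\mathcal S|$ multiples of $\theta$, which means that $J$ contains at least $|\mathcal S|$ of the $q_l$. Apply Lemma \ref{hall}.
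\end{proof}

For $L=r$ this bound has a factor $r+1$. To remove it we replace the real number $\tr\Pi(J)$ by an integer count. We first adapt the telescoping argument of \cite[Section 2]{cl} from exponential sums to functions with separated spectra.

\begin{lem}\label{hilbert}
Let $f_1,\dots,f_l\in L^2(\R;\C^r)$ have Fourier transforms supported in compact sets $J_1,\dots,J_l$. Let $\delta_j>0$, and suppose that the distance between $J_j$ and $J_{j'}$ exceeds $\max(\delta_j,\delta_{j'})$ for $j\ne j'$. Then
\[
\int_{-\infty}^0\Big\|\sum_jf_j(s)\Big\|^2ds\le\sum_j\int_\R\Psi\Big(\frac{\delta_js}{2\pi}\Big)\|f_j(s)\|^2ds .
\]
\end{lem}

\begin{proof}
Order the indices so that $\delta_1\ge\dots\ge\delta_l$. Put $\Psi_j(s)=\Psi(\delta_js/(2\pi))$, $\psi_j=\Psi_j-\mathbf 1_{\{s<0\}}$ and $\psi_0=0$. By the monotonicity in Lemma \ref{psi}, $0=\psi_0\le\psi_1\le\dots\le\psi_l$. Hence
\[
0\le\sum_{k=1}^l\int_\R(\psi_k-\psi_{k-1})\Big\|\sum_{j\ge k}f_j\Big\|^2ds
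=\sum_{j,j'}\int_\R\Psi_{\min(j,j')}\,f_j^*f_{j'}\,ds-\int_{-\infty}^0\Big\|\sum_jf_j\Big\|^2ds .
\]
By the Paley--Wiener theorem, the bounded function $\Psi_j$ has its Fourier transform supported in $[-\delta_j,\delta_j]$. For $j<j'$ the Fourier transform of $f_j^*f_{j'}\in L^1$ vanishes in a neighborhood of that interval. So the terms with $j\ne j'$ are zero.
\end{proof}

For a compact interval $J$ and $\delta>0$, put $S_\delta=\exp(-4\pi\ii T/\delta)$ and
\begin{equation}\label{Q}
Q(J,\delta)=I_r-6\,\Pi(J^c)-\tfrac94\big(2I_r-S_\delta^*S_\delta-S_\delta S_\delta^*\big).
\end{equation}
Let $n_+(J,\delta)$ be the number of positive eigenvalues of this Hermitian matrix, and let $J^\delta=J+[-\delta,\delta]$.

\begin{lem}\label{count}
{\rm(i)} Let $(X,\Lambda)$ be admissible, with $k$ columns and radius at most $\rho$. If $\delta\ge240\rho$ and $J$ contains every $[\mu_j-237\rho,\mu_j+237\rho]$, then $n_+(J,\delta)\ge k$.

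\noindent{\rm(ii)} If $J_1^{\delta_1},\dots,J_l^{\delta_l}$ are pairwise disjoint, then $\sum_jn_+(J_j,\delta_j)\le r$.
\end{lem}

\begin{proof}
(i) The range of $Z^*X$ has dimension $k$. For a unit vector $u$ in it, Lemma \ref{local} with $s_0=4\pi/\delta$ gives
\[
u^*Q(J,\delta)u\ge1-\frac{24}{237\pi}-\frac94\cdot\frac{32\pi}{240}>1-0.033-0.943>0 .
\]

(ii) We shall prove that for all $u_1,\dots,u_l\in\C^r$,
\begin{equation}\label{riesz}
\Big\|\sum_j\Pi(J_j)u_j\Big\|^2\ge0.936\sum_ju_j^*Q(J_j,\delta_j)u_j .
\end{equation}
This suffices. Indeed, it shows that $(u_1,\dots,u_l)\mapsto\sum_j\Pi(J_j)u_j\in\C^r$ is injective on the direct sum of the positive spectral subspaces of the matrices $Q(J_j,\delta_j)$.

Define the smooth functions
\[
y_+(s)=\sum_jK_{J_j}(s)u_j,\qquad y_-(s)=\sum_jK_{J_j}(-s)^*u_j,\qquad y=y_++y_- .
\]
Then $y(s)=\pi^{-1}\sum_j\int_{J_j}e^{-\ii st}(\im G(t))u_j\,dt$. In particular $y(0)=\sum_j\Pi(J_j)u_j$, and $y(s)\to0$ as $s\to-\infty$ by the Riemann--Lebesgue lemma. Since $(T-tI)G(t)=(T^*-tI)G(t)^*=I$,
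\[
Ty_+-\ii y_+'=\frac1{2\pi\ii}\sum_j\int_{J_j}e^{-\ii st}u_j\,dt=-(T^*y_--\ii y_-').
\]
Writing $T=H-\ii W$ with $H$ Hermitian, we obtain $y'=-\ii Hy-W(y_+-y_-)$, and so
\[
\frac d{ds}\|y\|^2=2y_-^*Wy_--2y_+^*Wy_+ .
\]
Integrate over $(-\infty,0)$. The $J_j$ are disjoint, so Plancherel's theorem gives $\int_\R2y_-^*Wy_-\,ds=\sum_ju_j^*\Pi(J_j)u_j$. Subtracting from this the integral over $(0,\infty)$, we arrive at
\begin{equation}\label{energy}
\Big\|\sum_j\Pi(J_j)u_j\Big\|^2=\sum_ju_j^*\Pi(J_j)u_j-\sum_\pm\int_{-\infty}^0\Big\|\sum_jF_{J_j}^\pm u_j\Big\|^2ds .
\end{equation}
The distance between $J_j$ and $J_{j'}$ exceeds $\delta_j+\delta_{j'}$, so Lemma \ref{hilbert} applies for either sign. Thus \eqref{energy} is at least $\sum_j\omega_j$, where
\[
\omega_j=u_j^*\Pi(J_j)u_j-\sum_\pm\int_\R\Psi\Big(\frac{\delta_js}{2\pi}\Big)\|F_{J_j}^\pm u_j\|^2ds .
\]

Fix $j$ and drop it from the notation. Consider the nonnegative numbers
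\[
\alpha=u^*\Pi(J^c)u,\qquad\beta_+=\|u\|^2-\|S_\delta u\|^2,\qquad\beta_-=\|u\|^2-\|S_\delta^*u\|^2 .
\]
From $F_J^\pm=F_\R^\pm-F_{J^c}^\pm$, \eqref{planch} and \eqref{loss} we get $\int_{-\infty}^{4\pi/\delta}\|F_J^\pm u\|^2ds\le2\beta_\pm+2\alpha$. The integral over $\R$ is at most $\|u\|^2$. Hence \eqref{psib} gives
\begin{align*}
\omega&\ge\|u\|^2-\alpha-0.064\|u\|^2-1.05(4\alpha+2\beta_++2\beta_-)\\
&=0.936\|u\|^2-5.2\alpha-2.1(\beta_++\beta_-)\\
&\ge0.936\big(\|u\|^2-6\alpha-\tfrac94(\beta_++\beta_-)\big)=0.936\,u^*Q(J,\delta)u .
\end{align*}
This proves \eqref{riesz}.
\end{proof}

We now ask that $J^\delta$ contain $n_+(J,\delta)$ entries of the list, for a finite family of pairs $(J,\delta)$. The classical greedy rule for piercing intervals meets all these demands.

\begin{alg}\label{alg}
Inputs: a semidefinite pencil $(M,N)$ with $r=\rank N\ge1$, and $\tau>0$.

\noindent Output: real numbers $\nu_1,\dots,\nu_r$.
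\begin{enumerate}
\item Form $T$, and compute the quantiles $q_1<\dots<q_L$ of Theorem \ref{quant} with $L=2r-1$.
\item Put $\delta_0=120\tau/\|N\|$. A \emph{test} is a pair $(J,\delta)$ with $\delta\in\{\delta_0,2\delta_0,4\delta_0,\dots\}$, $\delta\le q_L-q_1$, and $J=[q_l-\delta,q_{l'}+\delta]$ for some $l\le l'$. Compute $n_+(J,\delta)$ for every test.
\item Start with an empty list. Take the tests in nondecreasing order of the right endpoint of $J^\delta$. As long as $J^\delta$ contains fewer than $n_+(J,\delta)$ entries, add a copy of that endpoint.
\item Replace every entry greater than $q_L$ by $q_L$. Add copies of $q_1$ until there are $r$ entries.
\end{enumerate}
\end{alg}

\begin{thm}\label{main}
Algorithm \ref{alg} returns exactly $r$ numbers. For every admissible pair $(X,\Lambda)$ there is an injection $\iota:\{1,\dots,k\}\to\{1,\dots,r\}$ such that
\[
|\mu_j-\nu_{\iota(j)}|\le1000\,\rho(X,\Lambda),\qquad j=1,\dots,k .
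\]
\end{thm}

\begin{proof}
We first show that Step 3 produces at most $r$ entries. If it produces any, let $(J_1,\delta_1)$ be the last test that adds one. Then $J_1^{\delta_1}$ contains exactly $n_+(J_1,\delta_1)$ entries, and no entry lies to its right. If there are entries strictly to its left, let $(J_2,\delta_2)$ be the last test that adds one of them. The interval $J_2^{\delta_2}$ lies strictly to the left of $J_1^{\delta_1}$. It contains exactly $n_+(J_2,\delta_2)$ entries, and no entry lies between the two intervals. Continuing in this way, we cover all entries by disjoint intervals $J_j^{\delta_j}$, of which the $j$th contains $n_+(J_j,\delta_j)$ entries. By Lemma \ref{count}(ii) the total is at most $r$.

The interval $J^\delta$ of any test meets $[q_1,q_L]$, so Step 4 moves no entry out of it. Thus the final list lies in $[q_1,q_L]$ and has at least $n_+(J,\delta)$ entries in $J^\delta$ for every test.

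Now let $(X,\Lambda)$ be admissible with radius $\rho$. Since $8/\pi<3$, Theorem \ref{quant} gives indices $l_j$ with $|\mu_j-q_{l_j}|\le3\rho$. Since $\delta_0\le240\rho$, there is $\delta\in\{\delta_0,2\delta_0,\dots\}$ with $240\rho\le\delta<480\rho$. If $\delta>q_L-q_1$, every entry is within $483\rho$ of every $\mu_j$. As $k\le r$, any injection will do.

Otherwise put $\mathcal I_j=[\mu_j-1000\rho,\mu_j+1000\rho]$, and suppose that $\bigcup_{j\in\mathcal S}\mathcal I_j$ is an interval. Consider the test with this $\delta$ and
\[
J=\Big[\min_{j\in\mathcal S}q_{l_j}-\delta,\ \max_{j\in\mathcal S}q_{l_j}+\delta\Big].
\]
It contains $[\mu_j-237\rho,\mu_j+237\rho]$ for $j\in\mathcal S$. Lemma \ref{count}(i), applied to these columns of $X$, gives $n_+(J,\delta)\ge|\mathcal S|$. So $J^\delta$ contains at least $|\mathcal S|$ entries. Since $2\delta+3\rho<1000\rho$, we have $J^\delta\subset\bigcup_{j\in\mathcal S}\mathcal I_j$. Lemma \ref{hall} completes the proof.
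\end{proof}

\begin{cor}\label{noise}
Let $(M_0,N_0)$ be a semidefinite pencil, regular or singular, with $N_0\preceq N$. Suppose that
\[
M_0X=N_0X\diag(\mu_1,\dots,\mu_k),\qquad X^*N_0X=I_k,
\]
and that $\|M-M_0\|+|\mu_j|\,\|N-N_0\|\le\tau$ for all $j$. Then the lists $\nu_1,\dots,\nu_r$ and $q_1,\dots,q_{2r-1}$ of Algorithm \ref{alg} satisfy
\[
|\mu_j-\nu_{\iota(j)}|\le1000\,\tau\|X\|^2,\qquad |\mu_j-q_{\iota'(j)}|\le\frac8\pi\,\tau\|x_j\|^2,\qquad j=1,\dots,k,
\]
for some injections $\iota$ and $\iota'$.
\end{cor}

\begin{proof}
We have $X^*NX\succeq I$. The residual $MX-NX\Lambda=(M-M_0)X-(N-N_0)X\Lambda$ has norm at most $\tau\|X\|$, so $\rho(X,\Lambda)\le\tau\|X\|^2$. The same holds for each column. Apply Theorems \ref{main} and \ref{quant}.
\end{proof}

\begin{remark}
If $N=N_0$ and $\|M-M_0\|\le\tau$, the corollary covers all finite eigenvalues. If we only know a Hermitian $\widehat N$ with $\|\widehat N-N_0\|\le\eta$, we take $N=\widehat N+\eta I$. Then $N_0\preceq N$ and $\|N-N_0\|\le2\eta$. Any $\tau\ge\|M-M_0\|+2\eta\Omega$ covers all eigenvalues in $[-\Omega,\Omega]$, and the list $\nu$ has at most $m$ entries.
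\end{remark}

\begin{remark}
Each matrix \eqref{Q} is formed from standard functions of $T$, since
\[
\Pi([\alpha,\beta])=\pi^{-1}\im\big(\log(T-\alpha I)-\log(T-\beta I)\big).
\]
Formula \eqref{Phi} shows that $|q_l|\le2r\|T\|$ when $L=2r-1$. Also $\|T\|\le\|(\im G(0))^{-1}\|\le(\|M\|^2+\tau^2)/(\tau\sigma_r(N))$. Hence the number of tests is
\[
O\Big(r^2\log\Big(2r\,\frac{\|N\|}{\sigma_r(N)}\Big(1+\frac{\|M\|}\tau\Big)\Big)\Big).
\]
All statements refer to exact arithmetic.
\end{remark}

\section{Computable bounds and the TLSE problem}

The bounds of Corollary \ref{noise} involve the unknown eigenvectors. The data still show which entries of the list could be accurate. For real $t$ put
\[
e(t)=\inf\big\{|t-\mu|+2\tau\|x\|^2:\ M_0=M_0^*,\ \|M-M_0\|\le\tau,\ M_0x=\mu Nx,\ x^*Nx=1\big\}.
\]
Thus $e(t)$ is small exactly when some compatible pencil has a well-conditioned eigenvalue near $t$.

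\begin{thm}\label{cert}
For every real $t$,
\[
\sigma_r(T-tI)\le e(t)\le240\,\sigma_r(T-tI).
\]
Moreover $\sigma_r(T-tI)\le|t-\mu|+2\rho(x,\mu)$ for every admissible pair $(x,\mu)$ with one column.
\end{thm}

\begin{proof}
Let $(x,\mu)$ be admissible with radius $\rho$, and put $u=Z^*x$ and $\xi=P(\mu)x$. Since $x^*\xi$ is real, $\|\xi-\ii\tau x\|^2=2\tau\rho$. We have $x=R(t)(\xi-\ii\tau x+(\mu-t)Zu)$ and $\tau\|R(t)^*Zw\|^2=w^*(\im G(t))w$. Hence
\begin{equation}\label{wu}
|w^*u|\le\big(2\rho\,w^*(\im G(t))w\big)^{1/2}+|\mu-t|\,\|G(t)^*w\|\,\|u\|,\qquad w\in\C^r .
\end{equation}
Taking $t=\mu$ and $w=u/\|u\|$ gives $1\le2\rho\|G(\mu)\|$, that is, $\sigma_r(T-\mu I)\le2\rho$. The function $t\mapsto\sigma_r(T-tI)$ is $1$-Lipschitz. This proves the last assertion, and with it the lower bound for $e(t)$.

For the upper bound let $\sigma=\sigma_r(T-tI)$. Choose a unit vector $u$ such that $w=(T-tI)u$ has norm $\sigma$, and put $J=[t-16\sigma,t+16\sigma]$. Then $u^*Wu=-\im(u^*w)\le\sigma$, and $G(s)u=(u-G(s)w)/(t-s)$ for real $s\ne t$. By \eqref{imG} and the triangle inequality in $L^2(J^c)$,
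\[
\big(u^*\Pi(J^c)u\big)^{1/2}\le\Big(\frac\sigma\pi\cdot\frac2{16\sigma}\Big)^{1/2}+\frac{\|w\|}{16\sigma},
\qquad\text{so}\qquad u^*\Pi(J^c)u<0.07 .
\]

Let $\varphi_\tau(\lambda)=\tau/(\lambda^2+\tau^2)$, so that $\im G(s)=Z^*\varphi_\tau(P(s))Z$. The ratio $\varphi_{\tau/2}/\varphi_\tau$ decreases in $|\lambda|$, from $2$ at $\lambda=0$ through $4/5$ at $|\lambda|=\tau$. Hence
\[
\varphi:=\varphi_{\tau/2}-\tfrac45\varphi_\tau\le\tfrac65\,\varphi_\tau\mathbf 1_{[-\tau,\tau]} .
\]
Let $V_s$ be the spectral projector of $P(s)$ for $[-\tau,\tau]$. The identity $\Pi(\R)=I$, used with both $\tau/2$ and $\tau$, gives
\[
\frac15=\frac1\pi\int_\R u^*Z^*\varphi(P(s))Zu\,ds\le\frac65\cdot0.07+\frac6{5\pi\tau}\int_J\|V_sZu\|^2ds .
\]
The last term therefore exceeds $1/9$. Since $J$ has length $32\sigma$, there is $\mu\in J$ for which $\hat x=V_\mu Zu$ satisfies $\|\hat x\|^2\ge\tau/(111\sigma)$.

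The Hermitian matrix $M_0=M-P(\mu)V_\mu$ is within $\tau$ of $M$, and $M_0\hat x=\mu N\hat x$. Also $\|Z^*\hat x\|\ge u^*Z^*\hat x=\|\hat x\|^2$. So $x=\hat x/\|Z^*\hat x\|$ has $x^*Nx=1$ and $\tau\|x\|^2\le111\sigma$. Thus $e(t)\le16\sigma+222\sigma$.
\end{proof}

The corresponding singular vector approximates $Z^*x$, the part of the eigenvector seen by $N$.

\begin{thm}\label{vec}
Let $r\ge2$ and $t\in\R$. Let $v$ be a right singular vector of $T-tI$ for its smallest singular value, and put
\[
g=\sigma_{r-1}(T-tI),\qquad\gamma=\max\{w^*(\im G(t))w:\ w\perp v,\ \|w\|=1\}.
\]
Then $\gamma\le\min(1/g,\|W\|/g^2)$, and every admissible pair $(x,\mu)$ with one column satisfies
\begin{equation}\label{sin}
\sin\angle(Z^*x,v)\le\sqrt{2\gamma\,\rho(x,\mu)}+\frac{|\mu-t|}g .
\end{equation}
\end{thm}

\begin{proof}
For a unit vector $w\perp v$, the singular value decomposition gives $\|G(t)^*w\|\le1/g$. This and \eqref{imG} give the bounds for $\gamma$. To obtain \eqref{sin}, maximize \eqref{wu} over such $w$ and divide by $\|Z^*x\|\ge1$.
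\end{proof}

\begin{remark}\label{linear}
For $N=I$ we have $W=\tau I$. For a unit vector with residual at most $\tau$, the right side of \eqref{sin} is then at most $(\sqrt2\,\tau+|\mu-t|)/g$, a bound of Davis--Kahan type \cite{dk}.

More generally, let $\mu$ be a simple eigenvalue of a fixed regular pencil $(M_0,N)$. Let $\|M-M_0\|\le\tau\to0$ and $t=\mu+O(\tau)$. Then $1/g\le\|N\|\sigma_2(R(t))=O(1)$. For a unit vector $w\perp v$ and $y=R(t)^*Zw$, both $(P(t)+\ii\tau I)y=Zw$ and $Z^*y=G(t)^*w$ are bounded. Since $M_0-\mu N$ and $Z^*$ have no common null vector, $y$ is bounded. Thus $\gamma=O(\tau)$, and the bound \eqref{sin} is $O(\tau)$.
\end{remark}

We return to \eqref{tlse}. Let $\widetilde A_0$, $\widetilde C_0$ be the true data, and let the columns of $Q_0$ be an orthonormal basis of the null space of $\widetilde C_0$. The \emph{stationary values} $\mu_j$ are the eigenvalues of $Q_0^T\widetilde A_0^T\widetilde A_0Q_0$. They come with orthonormal vectors $z_j$ and multipliers $\lambda_j$ such that
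\[
\widetilde A_0^T\widetilde A_0z_j+\widetilde C_0^T\lambda_j=\mu_jz_j,\qquad\widetilde C_0z_j=0 .
\]
If the true problem has a solution $y$, then $[y^T\ \ {-1}]^T$, normalized, may be taken as $z_j$ for the least stationary value. That value is the square of the minimum in \eqref{tlse}.

\begin{cor}\label{cortlse}
Let $\widetilde A_0$ and $\widetilde C_0$ have arbitrary ranks, and let
\[
\|\widetilde A^T\widetilde A-\widetilde A_0^T\widetilde A_0\|+\|\widetilde C-\widetilde C_0\|\le\tau .
\]
For the pencil \eqref{sch}, with $Z=[I_{n+1}\ \ 0]^T$, we have
\begin{equation}\label{weight}
T=\widetilde A^T\widetilde A+\epsilon^{-2}\widetilde C^T\widetilde C-\epsilon^2I_{n+1},\qquad\epsilon^2=\ii\tau .
\end{equation}
Any $k$ of the true stationary values, say $\mu_1,\dots,\mu_k$, match distinct entries of the list $\nu_1,\dots,\nu_{n+1}$ within
\[
1000\,\tau\big(1+\|[\lambda_1,\dots,\lambda_k]\|^2\big).
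\]
With the notation of Theorem \ref{vec}, $\sin\angle(z_j,v)\le\sqrt{2\gamma\tau(1+\|\lambda_j\|^2)}+|\mu_j-t|/g$.
\end{cor}

\begin{proof}
By \eqref{defT}, $T$ is the Schur complement of the trailing block $-\ii\tau I_p$ in $M-\ii\tau I$. This gives \eqref{weight}. The vectors $x_j=[z_j^T\ \ \lambda_j^T]^T$ are $N$-orthonormal eigenvectors of the true pencil, and $\|X\|^2=1+\|[\lambda_1,\dots,\lambda_k]\|^2$. Apply Corollary \ref{noise} and Theorem \ref{vec}.
\end{proof}

The first two terms of \eqref{weight} are the cross-product matrix of the weighted problem in \cite{lj}. The eigenvalue bound depends on the constraint only through the noise level and the multipliers of the selected values. In particular it applies to redundant constraints that noise has made independent. In that case the limit $\epsilon\to0$ would impose the noise as an exact constraint.

\section{Examples}

We give three lower bounds. In each of them $N$ is exact, and a pencil $(M_0,N)$ is called \emph{compatible} if $M_0$ is Hermitian and $\|M-M_0\|\le\tau$. We write $\kappa=\|x\|^2/(x^*Nx)$ for an eigenvector $x$.

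\medskip
\noindent{\bf Example 5.1} (length against accuracy). \emph{Let $r\le L<2r$. Suppose that a rule assigns $L$ real numbers to every $(M,N,\tau)$ with $\rank N=r$. Suppose also that for every $N$-orthonormal system of eigenvectors of every compatible pencil, the eigenvalues match distinct entries with errors at most $\Gamma\tau\|x_j\|^2$. Then}
\[
\Gamma\ge\frac{\lfloor(L+1)/2\rfloor}{L+1-r}\ge\frac13\cdot\frac{L+1}{L+1-r}.
\]

Put $l=L+1-r$, and write $r-l=k_++k_-$ with $|k_+-k_-|\le1$. For $a>0$ take $\tau=1$ and
\[
N=\diag(I_l,aI_{k_+},aI_{k_-}),\qquad M=\diag(0_l,aI_{k_+},-aI_{k_-}).
\]
The compatible pencil with $M_\pm=M\pm\diag(I_l,0,0)$ has the eigenvalue $\pm1$ with multiplicity $l+k_\pm$. Multiply its $N$-normalized coordinate eigenvectors by a unitary Fourier matrix. This gives an $N$-orthonormal system in which every vector has
\[
\|x_j\|^2=\kappa_\pm:=\frac{l+k_\pm/a}{l+k_\pm}.
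\]
If $\Gamma\kappa_\pm<1$ for both signs, the list has at least $l+k_+$ positive and $l+k_-$ negative entries. That makes $L+1$ entries, which is impossible. So $\Gamma\ge\min_\pm1/\kappa_\pm$, and letting $a\to\infty$ proves the claim.

Thus Theorem \ref{quant} is optimal within a factor $4$ for all $r\le L<2r$. The case $L=r$ shows that $\|X\|^2$ in \eqref{intro} cannot be replaced by $\max_j\|x_j\|^2$, whatever the absolute constant.

\medskip
\noindent{\bf Example 5.2} (thresholding). Let $0<\tau<1$, $a=\tau^{2/3}$, and
\[
N=\diag(1,a,a),\qquad M_0=\diag(0,\tau/2,a),\qquad M=\begin{bmatrix}0&\tau/2&0\\ \tau/2&0&0\\0&0&a\end{bmatrix}.
\]
The pencil $(M_0,N)$ is compatible. It has the simple eigenvalue $0$ with $\kappa=1$, and the simple eigenvalue $1$ with $\kappa=1/a$. Thresholding restricts $(M,N)$ to the eigenvectors of $N$ whose eigenvalues exceed a threshold. If it keeps all three, it returns $\pm\tau^{2/3}/2$ and $1$. Otherwise it returns only $0$, or nothing. So for every threshold one of the two eigenvalues is missed by at least $\frac12\tau^{-1/3}\cdot\tau\kappa$.

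\medskip
\noindent{\bf Example 5.3} (nearby pencils). One might hope that a well chosen perturbation of the data, random or not, has a spectrum with property \eqref{intro}. This is false for Hermitian perturbations of $M$. \emph{For every even $k\ge4$ and every $\Gamma\ge1$ there are data of order $m=k+2$, with $\tau=1$, having the following property. For each Hermitian $E$ with $\|E\|\le\Gamma$, some compatible pencil has a simple eigenvalue whose distance from all finite eigenvalues of $(M+E,N)$ is at least $(k/4)\tau\kappa$.}

For $1\le j\le k$ put $\theta_j=-\pi/2+(j-\frac12)\pi/k$, $g_j=\tan\theta_j$ and $t_j=-1/g_j$. For $s>0$ let
\[
H=\diag(0,t_1,\dots,t_k),\qquad v=(1,\sqrt s,\dots,\sqrt s)^T,\qquad D=\diag(s^{-2}I_{k+1},1),
\]
\[
M=D\begin{bmatrix}H&v\\v^T&0\end{bmatrix}D,\qquad N=D\begin{bmatrix}I_{k+1}&0\\0&0\end{bmatrix}D .
\]
We claim that every sufficiently small $s$ will do. Otherwise there is a sequence $s\to0$ with matrices $E_s$ that violate the assertion. Passing to a subsequence, the last diagonal entry of $E_s$ converges to a real number $a$. Choose $j$ such that
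\[
g_ja\ge0,\qquad0<|\theta_j-\arctan a|\le\pi/k .
\]

Substitute $t=t_j+sw$ in $D^{-1}(M+E_s-tN)D^{-1}$, and divide the row and the column belonging to $t_j$ by $\sqrt s$. As $s\to0$, this matrix tends to an arrowhead matrix with diagonal entries $-t_j$, $t_l-t_j$ for $l\ne j$, $-w$ and $a$. Its only nonzero off-diagonal entries are ones coupling $-t_j$ and $-w$ to $a$. Its determinant is a nonzero constant times $w(g_j-a)-1$. By Hurwitz's theorem, exactly one eigenvalue of $(M+E_s,N)$ has $w$ bounded, and for it $w\to1/(g_j-a)$. All other finite eigenvalues have $|w|\to\infty$.

The same calculation applies to the compatible matrix $M_0=M+\diag(0,\dots,0,a_0)$, where $a_0=-\operatorname{sign}g_j$. It gives a simple eigenvalue $\mu=t_j+sw$ with $w\to1/(g_j-a_0)$. The eigenvector is $D^{-1}[-v^T(H-\mu I)^{-1}\ \ 1]^T$, so
\[
\kappa=s^4+\|(H-\mu I)^{-1}v\|^{-2}=\frac{s\,(1+o(1))}{(g_j-a_0)^2}.
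\]
The distance from $\mu$ to the spectrum of $(M+E_s,N)$, divided by $\kappa$, therefore tends to
\[
(g_j-a_0)^2\Big|\frac1{g_j-a}-\frac1{g_j-a_0}\Big|=\frac{(1+|g_j|)(1+|a|)}{|g_j-a|}\ge\frac1{|\sin(\theta_j-\arctan a)|}\ge\frac k\pi>\frac k4 .
\]
This contradicts the choice of $E_s$.

\section{Conclusion and future work}

The spectrum of a semidefinite pencil is discontinuous, but all pencils compatible with given noisy data share one approximate spectrum of $\rank N$ real numbers. It approximates each of their eigenvalues, and each group of eigenvalues with multiplicity, within an absolute constant times the noise level times $\|X\|^2$. No regularity, gap or lower bound for the Crawford number is needed. The method does need a bound for the noise and, when $N$ is noisy, a bounded spectral interval. For the TLSE problem it gives finite perturbation bounds for the recovered stationary values and vectors, without the rank and genericity conditions of the first order theory.

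Three questions remain. We have not optimized the constant $1000$, and its best value is unknown. When $N$ is noisy, we do not know whether a single list of $m$ numbers can serve the whole real line, with each eigenvalue $\mu$ charged its own noise level $\|M-M_0\|+|\mu|\|N-N_0\|$. Finally, the behavior of Algorithm \ref{alg} in floating point arithmetic has not been analyzed.

\end{document}
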